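# An Elementary Proof of the Excess Risk Bound for Deep Scalar-on-Function Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chatla (2026) bound the excess risk of a ReLU network fitted to discretely observed functional predictors by the sum of a statistical, a truncation, a discretization, and an approximation error. We give a short proof of their theorem that uses no result from empirical process theory, VC theory, or algebraic geometry. A clipped network is an average of networks with rounded outputs. A dimension count shows that the rounded networks have few restrictions to the sample, and one exponential moment completes the argument. Under the original assumptions, the proof gives explicit constants and an exponential tail, removes the restriction on network size, and lowers the factor $(\log n)^3$ in the statistical error to $\log n$.

## 1 Introduction

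In scalar-on-function regression, a real response is predicted from curves that are recorded on finite grids. One approach computes a few basis coefficients of each curve by quadrature and passes them to a deep neural network (DNN). The main result of Liu and Chatla (2026), their Theorem 1, is a high-probability risk bound for this estimator. It allows unbounded weights and unbounded noise. It also allows each subject to have its own grid, so the network inputs need not be identically distributed.

Several methods yield bounds of this kind. Schmidt-Hieber (2020) uses covers in the supremum norm, which requires bounded weights. Lee et al. (1996) and Györfi et al. (2002, Chapter 11) use empirical covers for bounded responses, and Kohler and Langer (2021) reach sub-Gaussian responses by truncation. Farrell et al. (2021), Fan et al. (2022), and Liu and Chatla (2026) use localization or peeling; see Bartlett et al. (2005) for the general theory. The shortest earlier route known to us is the offset method (Liang et al., 2015; Duan et al., 2023), which Jiao et al. (2026) survey for networks with bounded noise. Kanade et al. (2024) obtain exponential tails for that method in bounded problems through an exponential Efron–Stein inequality. With unbounded weights, these arguments also need an entropy estimate. It is normally deduced from the pseudo-dimension bound of Bartlett et al. (2019), which in turn rests on a theorem of Warren (1968).

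This paper makes three contributions.

(i) We pass to finite-valued functions by averaging. A random shift before rounding makes the rounding unbiased, and the shift can be absorbed into the output bias. The cross term between noise and rounding error then vanishes, so neither truncation nor chaining is needed.

(ii) We control the noise, the fitted network, and the comparison network with a single statistic. Bounding its exponential moment takes only the sub-Gaussian assumption and the inequality $\cosh s\le e^{s^2/2}$. This replaces Talagrand's and Bernstein's inequalities, the contraction principle, and both peeling arguments of the original proof.

(iii) We count the rounded networks directly, without pseudo-dimension or covering numbers. A crude sign-pattern bound suffices, and we prove it by calculus and linear algebra.

The ingredients have well-known sources. Exchanging observations with an independent copy goes back to Vapnik and Chervonenkis (1971), and Catoni (2007) combines it with exponential moments for non-identically distributed data. Weighting the two samples unequally is the mechanism of Lee et al. (1996) and of the offset method. The layerwise partition in Lemma 2 is due to Bartlett et al. (1998, 2019). Lemma 1 is a weak form of Warren's theorem, and its perturbation by even powers comes from the critical point method (Basu et al., 2006). Counting quantized functions is standard (Anthony and Bartlett, 1999), and shifting before rounding is known as dithering (Gray and Stockham, 1993). What we add is the reduction in (i), the statistic in (ii), and the resulting self-contained proof.

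Section 2 describes the setting and states the theorem. Section 3 notes its effect on two specific models, and Section 4 discusses limitations. Appendix A contains the entire proof.

## 2 General Framework

Let $(Y_i,\boldsymbol X_i)$, $i=1,\dots,n$, with $n\ge2$, be independent copies of a pair satisfying

$$Y=F_0(\boldsymbol X)+\epsilon,$$

where $\boldsymbol X=(X_1,\dots,X_q)^\top$ has components in $L_2([0,1])$ and $F_0$ is an unknown real functional. The curves of subject $i$ are seen only on a possibly random grid $T_i=\{0=t_{i0}<\dots<t_{iM_i}=1\}$.

### 2.1 Deep Neural Network

Fix a depth $L\ge1$ and widths $W_0,\dots,W_{L+1}$ with $W_{L+1}=1$. With $\sigma(x)=\max\{x,0\}$ applied to each coordinate, put

$$f_\theta(\boldsymbol z)=A_{L+1}\,\sigma\big(\cdots\sigma(A_1\boldsymbol z+b_1)\cdots\big)+b_{L+1},\qquad \boldsymbol z\in\mathbb R^{W_0},$$

where $A_k\in\mathbb R^{W_k\times W_{k-1}}$ and $b_k\in\mathbb R^{W_k}$. The vector $\theta\in\mathbb R^S$ lists all $S=\sum_{k=1}^{L+1}W_k(W_{k-1}+1)$ parameters.

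Write $B=C_{\mathcal F}>0$ for the output bound, and let $\operatorname{clip}(x)=\max\{-B,\min\{x,B\}\}$. Throughout, $\mathcal F$ is any fixed nonempty class with

$$\mathcal F\subseteq\{\operatorname{clip}\circ f_\theta:\theta\in\mathbb R^S\}.$$

This includes the class $\mathcal F(S,L,C_{\mathcal F})$ of Liu and Chatla, whether the output bound is imposed as a constraint or by clipping.

### 2.2 Functional Deep Network Estimation

Take an orthonormal basis $\{\varphi_k\}$ of $L_2([0,1])$ and an integer $D\ge1$, and set $W_0=qD$. Let $\boldsymbol\xi_i\in\mathbb R^{qD}$ collect the integrals $\int_0^1X_{ij}\varphi_k$ for $j\le q$ and $k\le D$. Let $\widehat{\boldsymbol\xi}_i$ collect their trapezoidal approximations on $T_i$. The proof uses only that $\widehat{\boldsymbol\xi}_i$ is a function of $(\boldsymbol X_i,T_i)$. The estimator is a measurable choice of

$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F}R(f),\qquad R(f)=\sum_{i=1}^n\big(Y_i-f(\widehat{\boldsymbol\xi}_i)\big)^2. \tag{2.1}$$

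Let $(\boldsymbol X_i^*,\widehat{\boldsymbol\xi}_i^*)$ be a copy of $(\boldsymbol X_i,\widehat{\boldsymbol\xi}_i)$, with these $n$ test pairs independent of one another and of the training data. The excess risk is

$$\mathcal E(f)=\frac1n\,\mathbb E_{\mathcal D}R^*(f),\qquad R^*(f)=\sum_{i=1}^n\big(F_0(\boldsymbol X_i^*)-f(\widehat{\boldsymbol\xi}_i^*)\big)^2, \tag{2.2}$$

where $\mathbb E_{\mathcal D}$ is conditional expectation given the training data. The hypotheses are those of Liu and Chatla.

**Assumption A1.**

*(i) For some $C_\epsilon>0$, almost surely $\mathbb E(e^{s\epsilon}\mid\boldsymbol X)\le e^{C_\epsilon s^2/2}$ for every real $s$.*

*(ii) Almost surely, $|F_0(\boldsymbol X)|\le B/2$.*

*(iii) The $n+1$ objects $T_1,\dots,T_n$ and $\{(Y_i,\boldsymbol X_i)\}_{i=1}^n$ are mutually independent.*

For $\boldsymbol z=(z_{jk})\in\mathbb R^{qD}$, let $f_D(\boldsymbol z)=F_0\big(\sum_{k\le D}z_{1k}\varphi_k,\dots,\sum_{k\le D}z_{qk}\varphi_k\big)$. The truncation, discretization, and approximation errors are

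$$\mathcal E_{\rm tr}=\mathbb E|F_0(\boldsymbol X_1)-f_D(\boldsymbol\xi_1)|^2,\qquad
\mathcal E_{\rm dis}=\frac1n\sum_{i=1}^n\mathbb E|f_D(\boldsymbol\xi_i)-f_D(\widehat{\boldsymbol\xi}_i)|^2,$$

$$\mathcal E_{\rm app}=\inf_{f\in\mathcal F}\frac1n\sum_{i=1}^n\mathbb E|f_D(\widehat{\boldsymbol\xi}_i)-f(\widehat{\boldsymbol\xi}_i)|^2.$$

**Theorem 1.** *Let Assumption A1 hold, and put $K=36\max\{C_\epsilon,B^2\}$. For every $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$\mathcal E(\widehat f)\le K\,\frac{11SL\log n+\tau}{n}+36\big(\mathcal E_{\rm tr}+\mathcal E_{\rm dis}+\mathcal E_{\rm app}\big).$$

Theorem 1 of Liu and Chatla asserts that, if $S\le n^3$, then with probability at least $1-C\log(n)/n$,

$$\mathcal E(\widehat f)\le C\Big\{\frac{SL}{n}(\log n)^3+\mathcal E_{\rm tr}+\mathcal E_{\rm dis}+\mathcal E_{\rm app}\Big\},$$

where $C$ depends only on $C_{\mathcal F}$ and $C_\epsilon$. This follows by taking $\tau=\log n$. That choice gives failure probability at most $1/n$ and a statistical term of at most $12KSL\log(n)/n$, with no condition on $S$.

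## 3 Applications – Continuous and Multiple-index Models

Liu and Chatla derive their Theorems 2 and 3 by inserting model-specific estimates of $\mathcal E_{\rm tr}$, $\mathcal E_{\rm dis}$, and $\mathcal E_{\rm app}$ into the general bound. The same estimates can be inserted into Theorem 1.

For continuous functionals they use hidden layers of a common width $W$. For multiple-index models they narrow the first hidden layer to width $W_1$. With $q$ fixed, Theorem 1 gives statistical terms of order

$$\frac{(DW+W^2L)L\log n}{n}\qquad\text{and}\qquad\frac{(DW_1+W_1W+W^2L)L\log n}{n},$$

respectively. Each is smaller than the original term by a factor of order $(\log n)^2$. The model-specific estimates play no part in the proof of Theorem 1, and we do not reprove them.

## 4 Conclusion and Limitations

The general risk bound for deep scalar-on-function regression follows from unbiased rounding, a dimension count, and one exponential moment. Subject-specific grids need no extra work, because each subject is exchanged only with its own copy.

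The constants have not been optimized, and the bound is informative only when $SL\log n$ is small compared with $n$. The noise must still be sub-Gaussian. Finally, the theorem does not address how to compute (2.1). If $\widehat f$ minimizes $R/n$ only to within a fixed tolerance $\rho$, the same proof adds $4\rho$ to the bound. This also covers the case in which the minimum is not attained.

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *The Annals of Statistics*, 33(4):1497–1537.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17.

Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8):2159–2173.

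Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer, second edition.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics. arXiv:0712.0248.

Duan, C., Jiao, Y., Kang, L., Lu, X., and Yang, J. Z. (2023). Fast excess risk rates via offset Rademacher complexity. In *International Conference on Machine Learning*, PMLR 202:8697–8716.

Fan, J., Gu, Y., and Zhou, W.-X. (2022). How do noise tails impact on deep ReLU networks? arXiv:2203.10418.

Farrell, M. H., Liang, T., and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica*, 89(1):181–213.

Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3):805–812.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

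Jiao, Y., Wu, P., Yang, J. Z., and Zhang, P. (2026). Error analysis of deep learning. arXiv:2611.23321.

Kanade, V., Rebeschini, P., and Vaškevičius, T. (2024). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *Journal of Machine Learning Research*, 25:1–43.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *The Annals of Statistics*, 49(4):2231–2249.

Lee, W. S., Bartlett, P. L., and Williamson, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*, 42(6):2118–2132.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*. arXiv:1502.06134.

Liu, R. and Chatla, S. B. (2026). A deep learning framework for scalar-on-function models. In *40th Conference on Neural Information Processing Systems*.

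Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

## A Technical Proofs

Put $\delta=B/n$, and define

$$Q(x)=-B+\delta\sum_{j=1-n}^{n}\mathbf 1\{x\ge j\delta\},\qquad \mathcal G=\{Q\circ f_\theta:\theta\in\mathbb R^S\}.$$

Thus $Q$ rounds down to a multiple of $\delta$ and clips the result to $[-B,B]$. We call the members of $\mathcal G$ rounded networks.

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $p_1,\dots,p_m$ be real polynomials on $\mathbb R^S$ of degree at most $d$. The pattern $(\mathbf 1\{p_j(\theta)\ge0\})_{j\le m}$ takes at most $(2md+1)^S$ values.*

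*Proof.* Suppose $N$ patterns occur, and choose a witness point for each. After adding a small positive constant to every $p_j$, the witnesses keep their patterns and no $p_j$ vanishes at any of them. Put

$$r=2md+1,\qquad P=\prod_{j=1}^m p_j^2,\qquad H(\theta)=P(\theta)-\eta\sum_{k=1}^S\theta_k^{r+1},$$

with $\eta>0$ so small that $H>0$ at every witness. Since $r+1$ is even and exceeds $\deg P$, we have $H(\theta)\to-\infty$ as $\|\theta\|\to\infty$.

For each witness, let $U$ be the open set on which every $p_j$ has the same strict sign as at that witness. These $N$ sets are disjoint. On the boundary of $U$ we have $P=0$, and hence $H\le0$. The maximum of $H$ over $\overline U$ is therefore attained inside $U$, at a critical point. This gives a set $Z$ of $N$ points on which

$$\theta_k^{\,r}=\frac{\partial_kP(\theta)}{\eta(r+1)},\qquad k=1,\dots,S.$$

The right side has degree less than $r$. So any monomial with an exponent of at least $r$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $r^S$ monomials whose exponents are all less than $r$.

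Polynomials span the $N$-dimensional space of functions on $Z$, because $\prod_{w\in Z\setminus\{z\}}\|\theta-w\|^2$ vanishes at every point of $Z$ except $z$. Hence $N\le r^S$. □

**Lemma 2.** *The class $\mathcal G$ has at most $n^{10SL}$ distinct restrictions to any $2n$ points $\boldsymbol z_1,\dots,\boldsymbol z_{2n}$.*

*Proof.* If $S>n$, the trivial bound $(2n+1)^{2n}\le n^{6n}$ suffices. So assume $S\le n$. Then $W_k\le n$ for all $k$. Each layer has at least two parameters, so also $4\le2(L+1)\le n$.

Starting from the single cell $\mathbb R^S$, we refine a partition of the parameter space in $L+1$ stages. Before stage $k$, the following holds on each cell: the pre-activations of layer $k$ at the $2n$ points are polynomials in $\theta$ of degree at most $k$. This is clear for $k=1$.

At stage $k\le L$, split each cell according to the pattern of these $2nW_k$ polynomials. On a new cell, each $\sigma(p)$ is identically $p$ or identically $0$, so the property holds for $k+1$. At stage $L+1$, split each cell according to the pattern of the $4n^2$ polynomials

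$$f_\theta(\boldsymbol z_i)-j\delta,\qquad 1\le i\le2n,\quad 1-n\le j\le n.$$

On each final cell, all the values $Q(f_\theta(\boldsymbol z_i))$ are constant.

Every split uses at most $4n^2$ polynomials of degree at most $n$. By Lemma 1 and $n\ge4$, it creates at most $(8n^3+1)^S\le n^{5S}$ pieces. There are thus at most $n^{5S(L+1)}\le n^{10SL}$ final cells. □

### A.2 Proofs of Results in Section 2

Fix a nonrandom $h\in\mathcal F$. With $R$ and $R^*$ as in (2.1) and (2.2), define

$$\Delta(f)=R^*(f)-12R^*(h)-4\{R(f)-R(h)\}.$$

**Lemma 3.** *Under Assumption A1, $\ \mathbb E\max_{g\in\mathcal G}e^{\Delta(g)/K}\le n^{10SL}$.*

*Proof.* Let $V$ be the list of all pairs $V_i=(\boldsymbol X_i,\widehat{\boldsymbol\xi}_i)$ and $V_i^*=(\boldsymbol X_i^*,\widehat{\boldsymbol\xi}_i^*)$. Let $\mathcal G_V$ be the set of restrictions of $\mathcal G$ to $\{\widehat{\boldsymbol\xi}_i,\widehat{\boldsymbol\xi}_i^*:i\le n\}$. The value $\Delta(g)$ depends on $g$ only through this restriction, and $|\mathcal G_V|\le n^{10SL}$ by Lemma 2.[^1]

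**Step 1: average over the noise.** Condition on $V$ and fix $g\in\mathcal G_V$. Put

$$a_i=g(\widehat{\boldsymbol\xi}_i)-F_0(\boldsymbol X_i),\qquad c_i=h(\widehat{\boldsymbol\xi}_i)-F_0(\boldsymbol X_i),$$

and define $a_i^*,c_i^*$ in the same way from $V_i^*$. Expanding the squares gives

$$\Delta(g)=\sum_{i=1}^n\big\{a_i^{*2}-12c_i^{*2}-4a_i^2+4c_i^2+8\epsilon_i(a_i-c_i)\big\}.$$

By A1(iii), given $V$ the errors $\epsilon_i$ are independent, and each has its conditional law given $\boldsymbol X_i$. By A1(i) and $K\ge32C_\epsilon$,

$$\mathbb E\big(e^{8\epsilon_i(a_i-c_i)/K}\mid V\big)\le e^{32C_\epsilon(a_i-c_i)^2/K^2}\le e^{(2a_i^2+2c_i^2)/K}.$$

Bounding the maximum by a sum, we obtain

$$\mathbb E\Big(\max_{g\in\mathcal G}e^{\Delta(g)/K}\,\Big|\,V\Big)\le\Phi(V):=\sum_{g\in\mathcal G_V}\prod_{i=1}^ne^{x_i-2y_i}, \tag{A.1}$$

where

$$x_i=\frac{a_i^{*2}+6c_i^2}{K},\qquad y_i=\frac{a_i^2+6c_i^{*2}}{K}.$$

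By A1(ii), the numbers $a_i,c_i,a_i^*,c_i^*$ are at most $3B/2$ in absolute value. Since $K\ge36B^2$, it follows that $0\le x_i,y_i\le7/16<4/9$.

**Step 2: average over exchanges.** For $x,y\in[0,4/9]$ we have $(x-y)^2\le\frac49(x+y)$. Hence $\cosh s\le e^{s^2/2}$ gives

$$\frac{e^{x-2y}+e^{y-2x}}2=e^{-(x+y)/2}\cosh\frac{3(x-y)}2\le\exp\Big\{-\frac{x+y}2+\frac98(x-y)^2\Big\}\le1. \tag{A.2}$$

The $2n$ pairs in $V$ are independent, and $V_i$ has the same law as $V_i^*$. Exchanging $V_i$ with $V_i^*$ therefore preserves the law of $V$. It leaves $\mathcal G_V$ unchanged, and for each $g\in\mathcal G_V$ it interchanges $x_i$ and $y_i$. Averaging over all $2^n$ sets of exchanges and applying (A.2), we get

$$\mathbb E\,\Phi(V)=\mathbb E\sum_{g\in\mathcal G_V}\prod_{i=1}^n\frac{e^{x_i-2y_i}+e^{y_i-2x_i}}2\le n^{10SL}.$$

Together with (A.1), this proves the lemma. □

**Proof of Theorem 1.**

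**Step 1: write $\widehat f$ as an average of rounded networks.** Fix the training and test data, and write $\widehat f=\operatorname{clip}\circ f_\theta$. For $u$ uniform on $[0,\delta)$, put $g_u=Q\circ(f_\theta+u)$. Adding $u$ changes only the output bias, so $g_u\in\mathcal G$.

Suppose $f_\theta(\boldsymbol z)=(j+\alpha)\delta\in[-B,B)$, with $j$ an integer and $0\le\alpha<1$. Then $g_u(\boldsymbol z)$ equals $(j+1)\delta$ with probability $\alpha$ and $j\delta$ otherwise. If instead $f_\theta(\boldsymbol z)\notin[-B,B)$, then $g_u(\boldsymbol z)=\widehat f(\boldsymbol z)$ for all $u$. In both cases $g_u(\boldsymbol z)$ has mean $\widehat f(\boldsymbol z)$ and variance at most $\delta^2$. Consequently,

$$\mathbb E_uR^*(g_u)\ge R^*(\widehat f),\qquad \mathbb E_uR(g_u)\le R(\widehat f)+n\delta^2\le R(h)+n\delta^2,$$

where the last inequality uses (2.1). Since $4n\delta^2=4B^2/n\le K$,

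$$R^*(\widehat f)-12R^*(h)\le\mathbb E_u\Delta(g_u)+4n\delta^2\le\max_{g\in\mathcal G}\Delta(g)+K. \tag{A.3}$$

**Step 2: take the exponential moment.** Given the training data, the left side of (A.3) has mean $n\{\mathcal E(\widehat f)-12\mathcal E(h)\}$. Jensen's inequality and Lemma 3 yield

$$\mathbb E\exp\Big\{\frac nK\big(\mathcal E(\widehat f)-12\mathcal E(h)\big)\Big\}\le e\,n^{10SL}\le n^{11SL},$$

where the last step uses $S\ge4$ and $n\ge2$. The number $\mathcal E(h)$ is nonrandom, so it may be replaced by its infimum over $h\in\mathcal F$. By Markov's inequality, with probability at least $1-e^{-\tau}$,

$$\mathcal E(\widehat f)\le12\inf_{h\in\mathcal F}\mathcal E(h)+K\,\frac{11SL\log n+\tau}{n}. \tag{A.4}$$

**Step 3: separate the three errors.** Write

$$F_0(\boldsymbol X_i)-h(\widehat{\boldsymbol\xi}_i)=\{F_0(\boldsymbol X_i)-f_D(\boldsymbol\xi_i)\}+\{f_D(\boldsymbol\xi_i)-f_D(\widehat{\boldsymbol\xi}_i)\}+\{f_D(\widehat{\boldsymbol\xi}_i)-h(\widehat{\boldsymbol\xi}_i)\}.$$

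The square of a sum of three terms is at most three times the sum of their squares. Take expectations, average over $i$, and take the infimum over $h$. Since each test pair has the law of its training pair, this gives

$$\inf_{h\in\mathcal F}\mathcal E(h)\le3\big(\mathcal E_{\rm tr}+\mathcal E_{\rm dis}+\mathcal E_{\rm app}\big).$$

Substituting into (A.4) proves the theorem. □

[^1]: The maxima and sums over $\mathcal G_V$ are measurable. There are finitely many possible vectors of rounded values, and each is attained on an open set of input tuples. Indeed, a small increase of the output bias preserves the rounded values and moves all $2n$ outputs off the thresholds of $Q$, and $f_\theta$ is continuous.
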